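# Graph Cuts with Hidden Variables: How many examples does it take to learn them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set functions obtained by minimizing a directed graph cut over hidden variables. We ask whether they can be learned or compressed at a cost polynomial in the number $n$ of visible variables. We prove that they cannot, even within a factor $n^{o(1)}$ and with only two hidden layers. A factor $\alpha\ge2$ requires $n^{\Omega(\log n/\log\alpha)}$ examples, bits or nodes, and a factor $1+\varepsilon$ requires $\exp(\Omega(\min\{n,\varepsilon^{-2}\}))$. The bounds are unconditional. They extend to entropy functions and to vertex cut sparsifiers of directed graphs.

## 1 Introduction

*Graph cuts* are among the most widely used submodular models in machine learning. Much of their expressive power comes from *hidden variables*: one adds nodes to the graph and minimizes the cut over their labels. This is how higher-order potentials are encoded in computer vision [13, 14], and how overlapping group penalties are reduced to network flows [17]. The resulting *network functions* form a strict subclass of the submodular functions [20], on which inference takes one maximum flow computation.

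General monotone submodular functions are hard to learn. Balcan and Harvey [4] showed that polynomially many examples do not suffice to predict their values within a factor $o(n^{1/3}/\log n)$, and that no polynomial-size sketch achieves this factor. Their proof uses specially constructed matroids and gives no network representation of them. The query lower bound of [8] concerns functions with short descriptions, so it restricts neither sketch size nor sample complexity.

For network functions, several results point the other way. Coverage functions have polynomial-size $(1+\varepsilon)$-sketches and can be learned from polynomially many examples, however large the covered universe [3]. The sparsification theorem of [11] compresses every network whose hidden nodes do not interact. In undirected graphs of any depth, all hidden nodes can be eliminated at the price of a factor $O(\log n/\log\log n)$ [18].

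Less is known for general directed networks. Exact representations exist whose size is doubly exponential in $n$ [9], or polynomial in the total integer capacity at the visible nodes [1, 15]. Exponential lower bounds are known for exact representations [12, 16]. Once a constant factor is allowed, the lower bounds we know of are polynomial, such as the quadratic bound for directed hypergraphs in [11]. This leaves the following question open:

> *Can every network function be learned, or sketched, within a constant or polylogarithmic factor, at a cost polynomial in the number of visible variables?*

We answer it in the negative for every factor $n^{o(1)}$. Our contributions are the following:

- We construct bipartite matching functions whose values on $n^{\Omega(\log n/\log\alpha)}$ fixed sets can be made independently high or low, with a gap of $\alpha$. For a gap of $1+\varepsilon$, we obtain $\exp(\Omega(\min\{n,\varepsilon^{-2}\}))$ sets (Section 3).
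- We deduce sample complexity lower bounds that hold even with value queries and unlimited computation (Section 4.1).
- We rule out polynomial-size sketches and directed vertex cut sparsifiers of quality $n^{o(1)}$. We also separate one hidden layer from two by a polynomial factor, regardless of width (Section 4.2).
- We derive consequences for entropy functions and structured sparsity regularizers (Section 4.3).

The construction combines two known ideas. The first is to join lattice points along nearly orthogonal directions, as in the Ruzsa–Szemerédi graphs of Fischer et al. [6]. Goel, Kapralov and Khanna [7] used such graphs for matching lower bounds. There every vertex can be addressed individually, so the resulting bounds are at most quadratic. The second is Wyner's method for generating correlated strings from a small random codebook [19]. It lets us drive the entire lattice from far fewer visible variables than there are directions.

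All proofs are given in the Appendix.

**Notation.** The visible variables are $V=\{1,\dots,n\}$. We say that $G$ *$\alpha$-approximates* $F$ if $F(S)\le G(S)\le\alpha F(S)$ for all $S\subseteq V$. For a function $q$ on a countable set, we write $q(A)=\sum_{x\in A}q(x)$ and $\|q\|_1=\sum_x|q(x)|$. Logarithms are natural unless a base is shown. All implied constants are absolute, and we do not optimize them.

## 2 Network functions and their approximation

A *network* is a finite directed graph with nonnegative capacities $c$ on the nodes $V\cup H\cup\{t\}$. Here $H$ is a set of hidden nodes and $t$ is a sink. Its *network function* is

$$F(S)=\min_{Z\subseteq H}\ \sum_{i\in S\cup Z,\ j\notin S\cup Z}c_{ij},\qquad S\subseteq V.$$

It is nonnegative and vanishes at $\varnothing$. It is also submodular, being a partial minimization of a cut function. We place no bound on $|H|$.

### 2.1 One and two hidden layers

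A network has *one hidden layer* if no arc joins two hidden nodes.

**Example 1 (Coverage).** Given groups $B\subseteq V$ with weights $d_B\ge0$, the function $\sum_{B:\,B\cap S\ne\varnothing}d_B$ has one hidden layer. Each group has a hidden node, with arcs of capacity $d_B$ from the elements of $B$ and to $t$.

Networks with one hidden layer can be compressed using the following result.

**Lemma 1** ([11, Theorem 1.4]). *Let $F=\sum_e g_e$ be a finite sum of nonnegative submodular functions on $V$ with $g_e(\varnothing)=0$, and let $\varepsilon\in(0,1)$. There are weights $\lambda_e\ge0$, of which $O(n^3/\varepsilon^2)$ are nonzero, such that $(1-\varepsilon)F\le\sum_e\lambda_eg_e\le(1+\varepsilon)F$.*

**Proposition 1.** *For $\varepsilon\in(0,1]$, every network function with one hidden layer is $(1+\varepsilon)$-approximated by a network function with $O(n^3/\varepsilon^2)$ hidden nodes.*

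Our lower bounds use only one more layer.

**Example 2 (Matching functions).** Take a finite bipartite graph whose left side is partitioned into possibly empty sets $L_1,\dots,L_n$. Let $F(S)$ be the size of a largest matching whose left endpoints lie in $\bigcup_{a\in S}L_a$. We call $F$ a *matching function*. It is monotone and integer-valued.

To represent it by a network, direct all edges from left to right. Add arcs from each $a\in V$ to the vertices of $L_a$, and from every right vertex to $t$. With unit capacities, the max-flow min-cut theorem shows that the network function is $F$.

**Remark 1.** If every $L_a$ is a singleton, then $F$ is the rank function of a transversal matroid and has an exact description of $O(n^2)$ bits. It is therefore essential that one variable may control many left vertices.

### 2.2 Multiplicative shattering

As in [4], we look for many sets whose values can be chosen independently.

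**Definition 1 (Shattering).** A class of set functions *$\alpha$-shatters* a family $\mathcal S\subseteq2^V$ if there is a $\theta>0$ with the following property. For every $\mathcal H\subseteq\mathcal S$, the class contains a *witness* $F_{\mathcal H}$ such that

$$F_{\mathcal H}(S)>\alpha\theta\quad(S\in\mathcal H),\qquad F_{\mathcal H}(S)\le\theta\quad(S\in\mathcal S\setminus\mathcal H).$$

Any $\alpha$-approximation $G$ of $F_{\mathcal H}$ determines $\mathcal H$, since

$$\mathcal H=\{S\in\mathcal S:G(S)>\alpha\theta\}.\tag{1}$$

Small networks cannot produce all of these patterns, even with real capacities.

**Lemma 2.** *Let $|\mathcal S|=M$ and $\theta'\in\mathbb R$. Suppose that every subfamily of $\mathcal S$ equals $\{S\in\mathcal S:G(S)>\theta'\}$ for some network function $G$ with at most $N$ nodes. Then $M=O(N^3)$.*

## 3 Shattering properties of matching functions

Fix an integer $m\ge1$ and a parameter $\tau\in(0,1)$. We call $\mathcal U\subseteq\{-1,1\}^m$ *separated* if $\langle u,v\rangle\le m/2$ for all distinct $u,v\in\mathcal U$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $e^{-m/8}$ of the cube. Greedy selection thus gives a separated set of size at least $e^{m/8}$. The shattered sets will be indexed by its elements.

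We first build a bipartite graph that responds to a supply of left vertices (Section 3.1). We then generate the required supplies from few variables (Section 3.2).

### 3.1 Shifted supplies

Left vertices will be placed on the odd lattice $\mathbb X=(2\mathbb Z+1)^m$, and right vertices on the even lattice $\mathbb Y=(2\mathbb Z)^m$. Let $Y\in\mathbb Y$ have the product two-sided geometric law

$$p(y)=\prod_{i=1}^m\tau\rho^{|y_i|/2},\qquad\rho=\frac{1-\tau}{1+\tau}.$$

For $u\in\{-1,1\}^m$, define

$$p_u(x)=p(x-u),\qquad A_u=\{x\in\mathbb X:\langle x,u\rangle\le3m/4\},\qquad\eta=\Pr\Big[\sum_iY_i\ge m/4\Big].$$

The coordinates of $Y$ are independent and symmetric, so

$$p_u(A_u)=\Pr[\langle Y,u\rangle\ge m/4]=\eta.\tag{2}$$

**Lemma 3.**

(a) *There is a probability mass function $r$ on $\mathbb X$, under which the signs $\operatorname{sgn}x_i$ are independent and uniform, such that for every $u$,*
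$$p_u(x)=r(x)\prod_{i=1}^m(1+\tau u_i\operatorname{sgn}x_i).$$

(b) *We have $\eta\le\exp(-\tau^2m/128)$.*

(c) *If $\tau=1/m$, then $2\eta\le1-1/(48\sqrt m)$.*

Part (a) says that shifting $Y$ by $u$ only biases the signs. This is an instance of the reduction to randomized response that is familiar in differential privacy [10].

Now place right vertices with density $p$, and join $x$ to $x-v$ for every $v$ in a chosen set $\mathcal H\subseteq\mathcal U$. If $u\in\mathcal H$, a supply distributed as $p_u$ can be shifted back onto $p$. If $u\notin\mathcal H$, every available shift leaves it off-center in the direction $u$, where right vertices are scarce. The next proposition makes this precise for approximate supplies.

**Proposition 2.** *Let $\mathcal U$ be separated, and let $k_1,\dots,k_n:\mathbb X\to\mathbb R_+$ be summable. For $u\in\mathcal U$, let $S_u\subseteq V$ and $q_u=\sum_{a\in S_u}k_a$. Given $\delta\in(0,1)$, set*

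$$b=\Big\lceil\frac{\log(2m/\delta)}{2\tau}\Big\rceil,\qquad C=\frac{2n(2b+1)^m}{\delta}.$$

*For every $\mathcal H\subseteq\mathcal U$ there is a matching function $F_{\mathcal H}\le C$ such that*

$$F_{\mathcal H}(S_u)\ge C\,(1-\|q_u-p_u\|_1-\delta)\qquad\text{for }u\in\mathcal H,\tag{3}$$

$$F_{\mathcal H}(S_u)\le C\,(q_u(A_u)+\eta)\qquad\text{for }u\in\mathcal U\setminus\mathcal H.\tag{4}$$

### 3.2 Generating the supplies from few variables

It remains to approximate exponentially many distributions $p_u$ by subset sums of $n$ fixed functions. A bias of $\tau$ is the composition of two biases of $\sqrt\tau$, and each of these carries only $O(\tau m)$ nats of information. Following Wyner [19], we sample the intermediate string from a random codebook.

**Proposition 3.** *Suppose that $n\ge2^{12}e^{3\tau m}$. For any $\mathcal U\subseteq\{-1,1\}^m$, there are summable functions $k_1,\dots,k_n\ge0$ and sets $S_u\subseteq V$ such that at least half of the vectors $u\in\mathcal U$ satisfy*

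$$\|q_u-p_u\|_1\le\tfrac12,\qquad q_u(A_u)\le4\eta.$$

We now have $e^{\Omega(m)}$ sets, $e^{O(\tau m)}$ variables, and a gap of $e^{\Omega(\tau^2m)}$. Eliminating $m$ and $\tau$ gives our main result.

**Theorem 1 (Large gaps).** *For every $n\ge2$ and $\alpha\ge1$, the matching functions on $n$ variables $\alpha$-shatter a family of size*

$$M\ge\max\Big\{n,\ \exp\Big(\frac{\log^2n}{2^{16}\log(40\alpha)}\Big)\Big\}.$$

*The witnesses take integer values of size at most $\exp(O(\log^2M))$.*

When $\tau=1/m$, the product in Lemma 3(a) is close to its linear part. Then $2m$ variables suffice and no codebook is needed.

**Theorem 2 (Small gaps).** *Let $m\ge10^5$ be an integer, let $n\ge2m$, and let $0<\varepsilon\le1/(100\sqrt m)$. The matching functions on $n$ variables $(1+\varepsilon)$-shatter a family of size $M\ge e^{m/8}$. The witnesses take integer values of size at most $\exp(O(\log^2M))$.*

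## 4 Learning and compression of network functions

In this section, $\mathcal S$ is a family of size $M$ given by Theorem 1, or by Theorem 2 with $\alpha=1+\varepsilon$. The main regimes are as follows.

| Factor $\alpha$ | Lower bound on $M$ |
|---|---|
| $1+c/\sqrt n$, for a small constant $c$ | $e^{\Omega(n)}$ |
| constant | $n^{\Omega(\log n)}$ |
| $(\log n)^{O(1)}$ | $n^{\Omega(\log n/\log\log n)}$ |
| $n^{o(1)}$ | $n^{\omega(1)}$ |

### 4.1 Sample complexity

We use the PMAC model of [4]. The learner receives pairs $(S,F(S))$, with the sets drawn independently from a distribution $D$. It *learns within a factor $\alpha$* if, with probability at least $1/2$, its output $G$ satisfies

$$\Pr_{S\sim D}[F(S)\le G(S)\le\alpha F(S)]\ge3/4.$$

Shattering alone does not give a lower bound here, because one exact value could reveal all of $\mathcal H$. The bound on the values of the witnesses prevents this.

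**Corollary 1.** *Let $M\ge12$ and let $D$ be uniform on $\mathcal S$. Any algorithm that learns all matching functions within a factor $\alpha$ under $D$ needs $\Omega(M/\log^2M)$ examples and value queries in total. This holds even if it knows $D$, chooses its queries adaptively, and outputs an arbitrary function.*

In particular, network functions are not PMAC-learnable from polynomially many examples within any factor $n^{o(1)}$.

### 4.2 Sketches and sparsifiers

An *$\alpha$-sketch* is a bit string of fixed length from which a fixed decoder recovers an $\alpha$-approximation.

**Corollary 2.** *Any $\alpha$-sketch for matching functions has at least $M$ bits. Moreover, there is a matching function for which every $\alpha$-approximating network has $\Omega(M^{1/3})$ nodes.*

A vertex cut sparsifier of quality $\alpha$ is a graph that preserves the minimum cut of every bipartition of the terminals within a factor $\alpha$. Taking $V\cup\{t\}$ as the terminals, we find that directed graphs have no such sparsifiers of polynomial size and quality $n^{o(1)}$. This holds for acyclic inputs with unit capacities, even if the sparsifier may use new nodes and arbitrary real capacities.

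Combined with Proposition 1, our bound also gives a depth separation that does not depend on width.

**Corollary 3.** *There is a constant $c>0$ such that, for all large $n$, some matching function is not $n^c$-approximated by any network function with one hidden layer.*

### 4.3 Examples

We describe three other settings to which the bounds apply.

**Entropy functions:** Every matching function is a constant multiple of the joint entropy $S\mapsto H(\xi_S)$ of some finitely valued random variables $\xi_1,\dots,\xi_n$ (Section 6.5). Corollary 1 and the sketch bound therefore hold for entropy functions. No polynomial-size summary determines all joint entropies of $n$ variables with unrestricted finite alphabets within a factor $n^{o(1)}$.

**Structured sparsity regularizers:** For monotone submodular $F$, the Lovász extension evaluated at $|w|$ is a convex regularizer that equals $F(S)$ at the indicator vector of $S$ [2]. Overlapping group norms $\sum_Bd_B\|w_B\|_\infty$ restrict to coverage functions on indicator vectors. By Corollary 3, they cannot approximate all matching regularizers within a factor $n^c$, whatever the groups and weights.

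**Parametric models:** By (1), any class that $\alpha$-approximates all matching functions has pseudo-dimension at least $M$. Hence no architecture of polynomial pseudo-dimension achieves a factor $n^{o(1)}$, whether or not its outputs are submodular.

## 5 Conclusion

A single hidden layer of a graph cut model can always be compressed to polynomial size. We proved that this fails for two layers, even within a factor $n^{o(1)}$, and that polynomial sample complexity fails with it. We do not know whether the tradeoff $n^{\Omega(\log n/\log\alpha)}$ is tight. In particular, it remains open whether network functions can be learned within a factor $n^{\gamma}$ from polynomially many examples for every fixed $\gamma>0$. By our results, the degree of that polynomial would have to be $\Omega(1/\gamma)$.

## References

[1] S. Assadi, S. Khanna, Y. Li and V. Tannen. Dynamic sketching for graph optimization problems with applications to cut-preserving sketches. *FSTTCS*, 2015.

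[2] F. Bach. Structured sparsity-inducing norms through submodular functions. *NIPS*, 2010.

[3] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden. Sketching valuation functions. *SODA*, 2012.

[4] M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018. arXiv:1008.2159.

[5] J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards B*, 1967.

[6] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[7] A. Goel, M. Kapralov and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. *SODA*, 2012.

[8] M. X. Goemans, N. J. A. Harvey, S. Iwata and V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.

[9] T. Hagerup, J. Katajainen, N. Nishimura and P. Ragde. Characterizing multiterminal flow networks and computing flows in networks of small treewidth. *J. Comput. Syst. Sci.*, 1998.

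[10] P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.

[11] Y. Kenneth and R. Krauthgamer. Cut sparsification and succinct representation of submodular hypergraphs. *ICALP*, 2024. arXiv:2307.09110.

[12] A. Khan and P. Raghavendra. On mimicking networks representing minimum terminal cuts. *Inf. Process. Lett.*, 2014.

[13] P. Kohli, L. Ladický and P. H. S. Torr. Robust higher order potentials for enforcing label consistency. *IJCV*, 2009.

[14] V. Kolmogorov and R. Zabih. What energy functions can be minimized via graph cuts? *IEEE TPAMI*, 2004.

[15] S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: New tools for kernelization. *FOCS*, 2012.

[16] R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. *SODA*, 2013.

[17] J. Mairal, R. Jenatton, G. Obozinski and F. Bach. Convex and network flow optimization for structured sparsity. *JMLR*, 2011.

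[18] A. Moitra. Approximation algorithms for multicommodity-type problems with guarantees independent of the graph size. *FOCS*, 2009.

[19] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[20] S. Živný, D. A. Cohen and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Appl. Math.*, 2009.

## 6 Appendix

### 6.1 Small networks (Proof of Proposition 1 and Lemma 2)

**Proof of Proposition 1.** With one hidden layer, the minimization separates over the hidden nodes. Thus $F=g_0+\sum_{h\in H}g_h$, where $g_0$ counts the cut arcs within $V\cup\{t\}$ and

$$g_h(S)=\min\Big\{\sum_{a\in S}c_{ah},\ \ c_{ht}+\sum_{a\in V\setminus S}c_{ha}\Big\}.$$

Each term is itself a network function, so Lemma 1 applies. Use it with accuracy $\varepsilon/3$ and divide the weights by $1-\varepsilon/3$. The result approximates $F$ within a factor $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. Reweighting a term amounts to scaling its capacities, and hidden nodes of weight zero can be deleted. ∎

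**Proof of Lemma 2.** Add isolated hidden nodes so that all the networks have the same $N$ nodes. A network is then a capacity vector $c\in\mathbb R^{N^2}$. Each pair $(S,Z)$ with $S\in\mathcal S$ and $Z\subseteq H$ has a cut incidence vector $z_{S,Z}$. We have $G(S)>\theta'$ exactly when $\langle c,z_{S,Z}\rangle>\theta'$ for all $Z$.

There are at most $M2^{N-1}$ incidence vectors, and halfspaces in $\mathbb R^{N^2}$ have VC dimension $N^2+1$. By Sauer's lemma, at most $(M2^N)^{N^2+1}$ patterns arise. Hence

$$M\le(N^2+1)(N+\log_2M).$$

If $N\ge\log_2M$, this gives $M\le4N^3$. Otherwise $M\le2(\log_2^2M+1)\log_2M$, so $M$ is bounded by an absolute constant. ∎

### 6.2 Shifted supplies (Proof of Lemma 3 and Proposition 2)

**Proof of Lemma 3.** Let $\pi(y)=\tau\rho^{|y|/2}$ for $y\in2\mathbb Z$. Its total mass is $\tau(1+\rho)/(1-\rho)=1$.

(a) For odd $x$, put $r_0(x)=\frac12(\pi(x-1)+\pi(x+1))$. This is a symmetric probability mass function on the odd integers. For $x>0$ we have $\pi(x+1)=\rho\,\pi(x-1)$, and therefore

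$$\pi(x-1)=(1+\tau)r_0(x),\qquad\pi(x+1)=(1-\tau)r_0(x).$$

By symmetry, $\pi(x-\sigma)=r_0(x)(1+\tau\sigma\operatorname{sgn}x)$ for all odd $x$ and $\sigma=\pm1$. Take $r(x)=\prod_ir_0(x_i)$.

(b) Let $\beta=\tau^2/16$. Since $\rho\le e^{-2\tau}$, we have $\rho e^{2\beta}<1$. Summing two geometric series gives

$$\mathbb Ee^{\beta Y_1}=\frac{(1-\rho)^2}{(1-\rho)^2-4\rho\sinh^2\beta}=\Big(1-\frac{1-\tau^2}{\tau^2}\sinh^2\beta\Big)^{-1}.$$

Moreover, $\sinh^2\beta=\tanh^2\beta/(1-\tanh^2\beta)\le\beta^2/(1-\tau^2)$. It follows that

$$\mathbb Ee^{\beta Y_1}\le(1-\tau^2/256)^{-1}\le e^{\tau^2/128}.$$

Markov's inequality now yields $\eta\le\exp(-\beta m/4+\tau^2m/128)=\exp(-\tau^2m/128)$.

(c) Let $T=\sum_iY_i$. The moment generating function above gives $\operatorname{Var}Y_1=2(1-\tau^2)/\tau^2\le2m^2$. By Chebyshev's inequality, $\Pr[|T|\le2m^{3/2}]\ge1/2$.

The mass function of $T$ on $2\mathbb Z$ is symmetric and nonincreasing in absolute value. Indeed, the laws with this property are the mixtures of uniform laws on centered intervals of $2\mathbb Z$. The convolution of two such uniform laws has the property, so it is preserved under convolution.

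There are $2\lceil m/8\rceil-1\ge m/8$ even integers of absolute value less than $m/4$. There are at most $3m^{3/2}$ of absolute value at most $2m^{3/2}$. Comparing the average masses of these two sets gives

$$1-2\eta=\Pr[|T|<m/4]\ge\frac12\cdot\frac{m/8}{3m^{3/2}}=\frac1{48\sqrt m}.\qquad∎$$

**Proof of Proposition 2.** For each $a\in V$ and $x\in\mathbb X$, place $\lfloor Ck_a(x)\rfloor$ vertices of $L_a$ at $x$. For each $y\in\mathbb Y$, place $\lfloor Cp(y)\rfloor$ right vertices at $y$. Join a left vertex at $x$ to a right vertex at $y$ exactly when $x-y\in\mathcal H$.

The graph is finite by summability. It has at most $C$ right vertices, so its matching function satisfies $F_{\mathcal H}\le C$. Fix $u\in\mathcal U$, and call the vertices of $\bigcup_{a\in S_u}L_a$ *active*.

*The case $u\in\mathcal H$.* For each $y$, the active vertices at $y+u$ are completely joined to the right vertices at $y$. We can therefore match at least

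$$C\min\{q_u(y+u),p(y)\}-n$$

of them, where $n$ accounts for rounding. These matchings are vertex-disjoint for different $y$.

Let $Q=\{y\in\mathbb Y:\|y\|_\infty\le2b\}$, so that $n|Q|=C\delta/2$. We have $\Pr[|Y_i|>2b]=(1-\tau)\rho^b\le e^{-2\tau b}$, and so $p(\mathbb Y\setminus Q)\le\delta/2$. Also,

$$\sum_{y\in\mathbb Y}\min\{q_u(y+u),p(y)\}=\sum_{x\in\mathbb X}\min\{q_u(x),p_u(x)\}\ge1-\|q_u-p_u\|_1.$$

Summing the matchings over $y\in Q$ proves (3).

*The case $u\notin\mathcal H$.* Consider an edge from an active vertex at $x\notin A_u$. Its other endpoint is at $y=x-v$ for some $v\in\mathcal H$. Since $v\ne u$,

$$\langle y,u\rangle=\langle x,u\rangle-\langle v,u\rangle>\frac{3m}4-\frac m2=\frac m4.$$

Thus the active vertices in $A_u$, together with the right vertices satisfying $\langle y,u\rangle>m/4$, cover every edge with an active endpoint. By (2), this cover has at most $Cq_u(A_u)+C\eta$ vertices. No matching is larger than a vertex cover, which proves (4). ∎

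### 6.3 A random codebook (Proof of Proposition 3)

For $w\in\{-1,1\}^m$, define

$$\Lambda_u(w)=\prod_i(1+\sqrt\tau\,u_iw_i),\qquad\kappa_w(x)=r(x)\prod_i(1+\sqrt\tau\,w_i\operatorname{sgn}x_i).$$

By Lemma 3(a), each $\kappa_w$ is a probability mass function on $\mathbb X$. For uniform $w$, independence of the coordinates gives

$$\mathbb E[\Lambda_u(w)\kappa_w(x)]=p_u(x),\qquad\mathbb E\Lambda_u(w)^2=(1+\tau)^m,\qquad\mathbb E\kappa_w(x)^2=r(x)^2(1+\tau)^m.\tag{5}$$

Set $K=4e^{\tau m}$. For each $a\in V$, draw $w_a$ uniformly from $\{-1,1\}^m$ and $\zeta_a$ uniformly from $[0,1]$, all independently. Let

$$k_a=\frac Kn\,\kappa_{w_a},\qquad S_u=\{a\in V:K\zeta_a\le\Lambda_u(w_a)\}.$$

Fix $u$. By (5), the mean of $q_u$ satisfies

$$\bar q_u(x):=\mathbb Eq_u(x)=\mathbb E\big[\min\{K,\Lambda_u(w)\}\,\kappa_w(x)\big]\le p_u(x).\tag{6}$$

Summing the differences over $x$ and using $(z-K)_+\le z^2/(4K)$, we obtain

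$$\|p_u-\bar q_u\|_1=\mathbb E(\Lambda_u(w)-K)_+\le\frac{(1+\tau)^m}{4K}\le\frac1{16}.$$

Next, $q_u(x)$ is a sum of $n$ independent terms, the $a$-th lying between $0$ and $k_a(x)$. Hence $\operatorname{Var}q_u(x)\le K^2r(x)^2e^{\tau m}/n$, and

$$\mathbb E\|q_u-\bar q_u\|_1\le\sum_x\sqrt{\operatorname{Var}q_u(x)}\le\frac{4e^{3\tau m/2}}{\sqrt n}\le\frac1{16}.$$

It follows that $\mathbb E\|q_u-p_u\|_1\le1/8$. By (2) and (6), we also have $\mathbb Eq_u(A_u)\le\eta$.

By Markov's inequality, each of the two required bounds fails with probability at most $1/4$. The expected fraction of vectors $u\in\mathcal U$ satisfying both is therefore at least $1/2$, and some outcome attains at least this fraction. ∎

### 6.4 Shattering (Proof of Theorems 1 and 2)

**Proof of Theorem 1.** Write

$$\ell=\log n,\qquad A=\log(40\alpha),\qquad E=\frac{\ell^2}{2^{16}A}.$$

If $E\le\ell$, take the $n$ singletons. They are $\alpha$-shattered, with $\theta=1/(2\alpha)$, by the matching functions $S\mapsto|S\cap B|$ for $B\subseteq V$. These have values at most $n$.

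Suppose now that $E>\ell$, so that $\ell>2^{16}$. Set

$$m=\lfloor32E\rfloor,\qquad\tau=\frac{\ell}{4m}.$$

Then $m\ge31\ell$ and $1/m\le\tau<1$. Moreover,

$$2^{12}e^{3\tau m}=2^{12}n^{3/4}\le n,\qquad\tau^2m=\frac{\ell^2}{16m}\ge128A.$$

The second inequality and Lemma 3(b) give $\eta\le1/(40\alpha)$. The first lets us apply Proposition 3 to a separated set of size at least $e^{m/8}$. Let $\mathcal U$ consist of the vectors that satisfy its conclusion. The size $M$ of $\mathcal U$ obeys

$$\log M\ge m/8-\log2\ge4E-1\ge E>\ell.$$

Apply Proposition 2 with $\delta=1/4$. For every $\mathcal H\subseteq\mathcal U$,

$$F_{\mathcal H}(S_u)\ge\frac C4\quad(u\in\mathcal H),\qquad F_{\mathcal H}(S_u)\le5\eta C\le\frac C{8\alpha}\quad(u\notin\mathcal H).$$

In particular, the sets $S_u$ are distinct. They are $\alpha$-shattered with $\theta=C/(8\alpha)$.

Finally, $\tau\ge1/m$ gives $b=O(m\log m)$. Hence $\log C=O(\log n+m\log m)=O(\log^2M)$. ∎

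**Proof of Theorem 2.** Extra variables can be given empty sets $L_a$, so we assume $n=2m$. Index the variables by pairs $(i,\sigma)\in\{1,\dots,m\}\times\{-1,1\}$. Take $\tau=\delta=1/m$ and a separated set $\mathcal U$ of size $M\ge e^{m/8}$. Define

$$k_{(i,\sigma)}(x)=\frac{r(x)}m(1+\sigma\operatorname{sgn}x_i),\qquad S_u=\{(i,u_i):1\le i\le m\}.$$

Then $q_u(x)=r(x)(1+\tau\sum_iu_i\operatorname{sgn}x_i)$. By Lemma 3(a),

$$\frac{p_u(x)-q_u(x)}{r(x)}=\sum_{|I|\ge2}\tau^{|I|}\prod_{i\in I}u_i\operatorname{sgn}x_i.$$

The products on the right are orthonormal under $r$. The Cauchy–Schwarz inequality therefore gives

$$\|q_u-p_u\|_1^2\le(1+\tau^2)^m-1-m\tau^2\le e^{1/m}-1-\frac1m\le\frac1{m^2}.$$

In particular, $q_u(A_u)\le\eta+1/m$. By Proposition 2 and Lemma 3(c), the high values are at least $C(1-2/m)$, and the low values are at most

$$\theta:=C\Big(1-\frac1{48\sqrt m}+\frac1m\Big)\le C.$$

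Our assumptions imply $\varepsilon+3/m\le1/(50\sqrt m)$. Hence

$$(1+\varepsilon)\theta\le\theta+\varepsilon C<C(1-2/m),$$

so the sets $S_u$ are $(1+\varepsilon)$-shattered. As before, $\log C=O(m\log m)=O(\log^2M)$. ∎

### 6.5 Learning and compression (Proof of Corollaries 1, 2 and 3, and of the entropy representation)

**Proof of Corollary 1.** Let $C$ bound the values of the witnesses, with $\log(C+1)=O(\log^2M)$. Choose $\mathcal H\subseteq\mathcal S$ uniformly at random, and run the learner on $F_{\mathcal H}$. Suppose that it observes at most $s$ values.

Condition on its internal randomness and on the sampled sets, both of which are independent of $\mathcal H$. The learner is now a decision tree of depth at most $s$, with at most $C+1$ branches at each node. It thus has at most $(C+1)^s$ possible outputs.

An output $G$ succeeds only if $\{S\in\mathcal S:G(S)>\alpha\theta\}$ differs from $\mathcal H$ in at most $M/4$ sets. For fixed $G$, this has probability at most $e^{-M/8}$ by Hoeffding's inequality. A union bound shows that the success probability is at most $(C+1)^se^{-M/8}$. For it to reach $1/2$, we need

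$$s\ge\frac{M/8-\log2}{\log(C+1)}=\Omega\Big(\frac M{\log^2M}\Big).\qquad∎$$

**Proof of Corollary 2.** By (1), the $2^M$ witnesses must have distinct sketches, which requires $M$ bits. If every witness is $\alpha$-approximated by a network with at most $N$ nodes, then (1) and Lemma 2 give $M=O(N^3)$. ∎

**Proof of Corollary 3.** Take $c=2^{-20}$, and suppose that every matching function has an $n^c$-approximation with one hidden layer. By Proposition 1 with $\varepsilon=1$, each then has a $2n^c$-approximating network with $O(n^3)$ nodes. Corollary 2 with $\alpha=2n^c$ gives $M=O(n^9)$. However, Theorem 1 gives

$$\log M\ge\frac{\log^2n}{2^{16}(c\log n+\log80)}=(16-o(1))\log n.$$

This is a contradiction for large $n$. ∎

**Entropy representation.** Given a bipartite graph, form a matrix with one row per right vertex and one column per left vertex. Put a distinct indeterminate at each edge, and zero elsewhere. Over any field, the rank of a set of columns equals the size of a largest matching from the corresponding left vertices [5].

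Only finitely many minors are involved. Over a sufficiently large finite field $\mathbb F$, we can therefore substitute values that keep every nonzero minor nonzero. The same field works for all of the finitely many witnesses.

Let $z$ be a uniformly random vector over $\mathbb F$, indexed by the rows. Let $\xi_a$ list the inner products of $z$ with the columns in $L_a$. Then $\xi_S$ is uniform on a vector space of dimension $F(S)$, so $H(\xi_S)=F(S)\log|\mathbb F|$. ∎
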